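# SHARP DIMENSION CONDITIONS FOR BOOTSTRAPPING THE MAXIMUM LIKELIHOOD ESTIMATOR IN LOG-LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

Let $p$ be the dimension of a log-linear model and $\kappa$ the largest asymptotic variance of a fitted log expectation. Under Poisson or product multinomial sampling, the parametric bootstrap is shown to be consistent for linear contrasts of the maximum likelihood estimator in every log-linear model if $\kappa p^{2/3}\to0$, and in every decomposable model if $\kappa p^{1/3}\to0$. Poisson examples show that neither condition can be relaxed to boundedness. The first kind of failure occurs, for suitable tables, in every nondecomposable generating class.

*AMS 2020 subject classifications.* Primary 62F40; secondary 62H17.
*Key words and phrases.* Parametric bootstrap, decomposability, bias, increasing dimension, sparse contingency tables.

## 1. Introduction

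In a large, sparse contingency table the bias of the maximum likelihood estimator (mle) may exceed its standard error. Sauermann (1989) showed that the parametric bootstrap can reproduce this bias. His theorem concerns decomposable models with a bounded number of generators. It gives consistency for linear contrasts if
$$\kappa p^{2/3}(\log p)^{1/3}\to0,$$
and for the joint distribution over the set $I$ of cells if $|I|^2\kappa p^2\log p\to0$. He asked whether decomposability is needed, whether the first condition can be weakened, and whether nonnormal limits occur under it.

We answer these questions as follows, for Poisson and product multinomial sampling.

1. In an arbitrary log-linear model, $\kappa p^{2/3}\to0$ suffices for contrasts. Nothing is assumed about the number of cells or their expectations beyond this.
2. In decomposable models, with any number of generators, $\kappa p^{1/3}\to0$ suffices.
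3. In an arbitrary model, $|I|\kappa p\to0$ suffices for the joint distribution.
4. Under the conditions in (1) and (2), contrasts are asymptotically normal about an explicit center.

Under Poisson sampling the conditions in (1)–(3) are sharp. Moreover, the bootstrap can fail at $\kappa p^{2/3}=\text{const}$ in *every* nondecomposable generating class. The critical exponent of a generating class is thus $1/3$ if the class is decomposable and $2/3$ otherwise.

Haberman (1977) treated general log-linear models in the range of small $\kappa p$, where the bias is negligible. Sauermann suggested the methods of Ehm (1986) as a route beyond decomposability; that preprint was not available to us. The exponent $1/3$ is known in other settings. Mammen (1989) expanded $M$-estimators in linear regression, with applications to the bootstrap, when the maximal leverage is $o(n^{-1/3}(\log n)^{-2/3})$. For a scalar parameter and $q$ independent strata of size $m$, Bellio, Kosmidis, Salvan and Sartori (2023) justified the parametric bootstrap when $q=O(m^\alpha)$ with $\alpha<3$, assuming an Edgeworth expansion. Higgins and Jochmans (2024) treated panels with $q$ proportional to $m$.

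For regression models with $p$ parameters, Choudhury and Das (2026) obtained bootstrap approximations in generalized linear models under moment conditions on the design. They require $p=o(n^{2/5})$ for convex sets and $p=o(n^{1/2})$ for balls. Lin et al. (2024) showed that a jackknife correction of $Z$-estimators reaches $p$ of order about $n^{2/3}$. These results do not cover arbitrary log-linear models with diverging standardized bias, and we know of no earlier form of the dichotomy above.

Section 2 fixes notation and Section 3 states the results. The expansions are proved in Section 4, consistency in Section 5 and sharpness in Section 6. Section 7 comments on the scope of the results.

## 2. Preliminaries

The table $n=(n_i:i\in I)$ has expectation $m=e^u$. Here $u$ belongs to a linear subspace $H$ of $\mathbf R^I$ of dimension $p\ge1$. Products and functions of vectors are taken componentwise.

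Under Poisson sampling the $n_i$ are independent Poisson variables, and we put $Z=\{0\}$. Under product multinomial sampling $I$ is partitioned into sets $I_\nu$ that carry independent multinomial tables with totals $N_\nu$. Then $Z$ is the span of the indicators $1_{I_\nu}$, and $Z\subset H$ is assumed.

Let $(x,y)=\sum x_iy_i$, let $D(u)$ denote multiplication by $m$, and put
$$\langle x,y\rangle=\sum m_ix_iy_i,\qquad \|x\|_q=\Big(\sum m_i|x_i|^q\Big)^{1/q},\qquad \|x\|=\|x\|_2,\qquad\|x\|_\infty=\max|x_i|.$$
The orthogonal projections $\pi$ and $\pi_Z$ onto $H$ and $Z$ refer to $\langle\cdot,\cdot\rangle$. So do operator and Hilbert–Schmidt norms.

Let $\xi^i=\pi D(u)^{-1}1_{\{i\}}$, $k_i=\|\xi^i\|^2$ and $\kappa=\max k_i$. This is Sauermann's $\kappa$. For $v\in H$ and $y\in\mathbf R^I$,
$$v_i=\langle\xi^i,v\rangle,\qquad |v_i|\le k_i^{1/2}\|v\|,\qquad \pi y=\sum m_iy_i\xi^i,\qquad \sum m_ik_i=p.\tag{2.1}$$
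In particular $\kappa\ge p/N$, where $N=\sum m_i$.

The linear approximation to the centered mle is $L=\sum(n_i-m_i)\xi^i$. Its covariance operator on $H$ is $\mathrm{Id}-\pi_Z$. Hence $s_i=\operatorname{Var}L_i$ equals $k_i$ under Poisson sampling, and $k_i-1/N_\nu$ for $i\in I_\nu$ under multinomial sampling. Define
$$b=-\tfrac12\pi s,\qquad \gamma=b-\tfrac12\pi(b^2).$$
The vector $b$ is the usual first order bias. By (2.1),
$$\|b\|^2\le\kappa p,\qquad \|b\|_\infty^2\le\kappa^2p,\qquad \|b\|_4^4\le\kappa^3p^2.\tag{2.2}$$

The mle $\hat u\in H$ solves $\pi(e^{\hat u-u}-1)=L$. If there is no solution, $\hat u$ is given any admissible parameter value. The observed value of $\hat u$ is written $\tilde u$. The bootstrap draws a table $n^*$ from the same sampling model with log expectation $\tilde u$ and computes its mle $\hat u^*$. A tilde marks quantities evaluated at $\tilde u$ in place of $u$.

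A contrast $c\in\mathbf R^I$ is *normed* if $a=\pi D(u)^{-1}c$ satisfies $\|a\|=1$. Then $(c,v)=\langle a,v\rangle$ on $H$, and $\sigma_c^2=\operatorname{Var}(c,L)\le1$. We write $\delta_1$ for the Prohorov distance on $\mathbf R$, and $\delta_I$ for the Prohorov distance on $\mathbf R^I$ with the norm $\sum|x_i|$. Put
$$\Delta(c)=\delta_1\big((c,\hat u-u),\,(c,\hat u^*-\tilde u)\big),$$
where the second distribution is conditional on $n$.

Finally, let $I$ be a product of level sets, one for each factor. For a set $E$ of factors, $H(E)$ consists of the vectors that depend only on the levels of the factors in $E$. A generating class $\mathfrak A=\{E_1,\dots,E_T\}$ defines the *hierarchical* model $H(\mathfrak A)=\sum H(E_t)$. It is *decomposable* if it can be ordered so that each $F_t=E_t\cap(E_1\cup\dots\cup E_{t-1})$, $t\ge2$, lies in a single earlier generator.

## 3. Consistency and inconsistency of the bootstrap

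We consider sequences in which $I$, $H$, $Z$ and $u$ may all vary, and we suppress the index. The bootstrap is called *consistent for contrasts* if $\Delta(c)\to0$ in probability for every sequence of normed contrasts. It is *simultaneously consistent* if $\sup_c\Delta(c)\to0$ in probability, the supremum being over normed $c$.

**THEOREM 1.** *Assume Poisson or product multinomial sampling.*

(a) *For arbitrary $H$, the bootstrap is simultaneously consistent if $\kappa p^{2/3}\to0$.*

(b) *Suppose that the models are decomposable, or that they are hierarchical with $T$ and $\max m_i/\min m_i$ bounded. Then the bootstrap is consistent for contrasts if $\kappa p^{1/3}\to0$, and simultaneously consistent if $\kappa p^{1/2}\to0$.*

(c) *For arbitrary $H$, if $|I|\kappa p\to0$, then*
$$\delta_I\big(D(u)^{1/2}(\hat u-u),\,D(u)^{1/2}(\hat u^*-\tilde u)\big)\to0\quad\text{in probability}.$$

When $\kappa$ is of order $p/N$, the condition in (a) reads $p=o(N^{3/5})$ and the first condition in (b) reads $p=o(N^{3/4})$. The next theorem shows that all four conditions are sharp.

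**THEOREM 2.** *Assume Poisson sampling and let $0<\tau<\infty$.*

(a) *For every nondecomposable generating class $\mathfrak A$ there is a sequence of level sets and of parameters $u\in H(\mathfrak A)$ with $p\to\infty$ and $\kappa p^{2/3}=\tau$ along which the bootstrap is not consistent for contrasts. Some factors may be given a single level.*

(b) *There are three sequences of saturated models with equal cell expectations and the following properties. In the first, $\kappa p^{1/3}\to\tau$ and consistency for contrasts fails. In the second, $\kappa p^{1/2}\to\tau$ and simultaneous consistency fails. In the third, $|I|\kappa p\to\tau$ and the conclusion of Theorem 1(c) fails.*

The two exponents come from an exact criterion. It holds under the condition
$$\kappa^3p\to0,\qquad \|b\|_\infty\to0,\qquad \|b\|_4=O(1).\tag{C}$$
By (2.2), (C) holds whenever $p\to\infty$ and $\kappa p^{2/3}$ is bounded.

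**THEOREM 3.** *Let $H$ be arbitrary, let either sampling model hold, and assume* (C). *Then*
$$\sup_c\delta_1\big((c,\hat u-u),\,N((c,\gamma),\sigma_c^2)\big)\to0.\tag{3.1}$$
*For a sequence of normed contrasts, $\Delta(c)\to0$ in probability if and only if $(c,\pi(b^2))\to0$. Hence the bootstrap is consistent for contrasts if and only if $\|\pi(b^2)\|\to0$. If both $\|\pi(b^2)\|\to0$ and $\kappa^2p\to0$, it is simultaneously consistent.*

The proofs rest on four propositions. The first adds one order to the approximation $L-\frac12\pi(L^2)$ used by Haberman (1974) and Sauermann (1989), and it needs no closed form for the mle. Put
$$R=-\tfrac12\pi(L^2-s),\qquad U=-\pi\big[L(b+R)+\tfrac16L^3+\tfrac12b^2\big],\qquad V=L+b+R+U.$$

**PROPOSITION 1.** *Under* (C), *the mle exists with probability tending to 1 and $\|\hat u-u-V\|=o_p(1)$. Moreover, $(c,\hat u-u-L-\gamma)=o_p(1)$ for every sequence of normed contrasts.*

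The second proposition describes the fitted model. Define
$$(Ky)_i=\sum_jm_j(\xi^i_j)^2y_j,\qquad \Gamma y=\pi\big(\tfrac12Ky-\tfrac12sy-by\big).$$

**PROPOSITION 2.** *Assume* (C).

(i) *$\tilde\kappa/\kappa\to1$ and $\sup_c|\tilde\sigma_c^2-\sigma_c^2|\to0$ in probability.*

(ii) *$\|\tilde b\|_\infty=o_p(1)$ and $\sum\tilde m_i\tilde b_i^4\le2\|b\|_4^4+o_p(1)$.*

(iii) *$\|\tilde\gamma-\gamma+\pi(b^2)-\Gamma L\|=o_p(1)$.*

(iv) *$\sup_cE(c,\Gamma L)^2\to0$ and $E\|\Gamma L\|^2=O(\kappa^2p)$.*

The structure of the model enters only through the next bound.

**PROPOSITION 3.** *In decomposable models $b=-s/2$, so that $\|b\|_\infty\le\kappa/2$. In hierarchical models with $\max m_i/\min m_i\le\Lambda$, we have $\|b\|_\infty\le C(T,\Lambda)\kappa$ and $\kappa\le\Lambda p/N$.*

**PROPOSITION 4.** *If $\kappa p\to0$, the distribution of $\hat u-u$ and the conditional distribution of $\hat u^*-\tilde u$ have a coupling under which the $\|\cdot\|$-distance between the two vectors is $O_p(\sqrt{\kappa p})$.*

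## 4. Proofs—expansions

The letter $C$ denotes constants that may change from line to line. We write $[Y]_q=(E|Y|^q)^{1/q}$.

For $y\in\mathbf R^I$ let $M_y$ be the self-adjoint operator $v\mapsto\pi(yv)$ on $H$. Thus $M_y=\sum m_iy_i\,\xi^i\otimes\xi^i$, and $M_1=\mathrm{Id}$. Since $\pi$ is a contraction, elements $y^i$ of any Euclidean space satisfy
$$\Big\|\sum m_i\,\xi^i\otimes y^i\Big\|_{HS}^2\le\sum m_i\|y^i\|^2.\quad\text{In particular,}\quad\|M_y\|_{HS}^2\le\kappa\|y\|^2.\tag{4.1}$$

Under multinomial sampling, $L=\sum X_j$, with one term $X_j=(\mathrm{Id}-\pi_Z)\xi^{i(j)}$ for each observation, where $i(j)$ is its cell. The $X_j$ are independent and centered, and
$$\|X_j\|^2\le\kappa,\qquad\sum E\,X_j\otimes X_j=\mathrm{Id}-\pi_Z,\qquad\sum E\|X_j\|^4\le\kappa p.\tag{4.2}$$
Under Poisson sampling, replace $n_i-m_i$ by a centered binomial variable with variance $m_i$ and success probability tending to zero. This exhibits $L$ as a limit, in distribution and in all moments, of sums satisfying (4.2). It is therefore enough to prove moment bounds and normal approximations for such sums. We put $D_j=X_j'-X_j$, where the $X_j'$ are independent copies of the $X_j$.

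**LEMMA 1.** *Let $\kappa^3p\le1$, $q\ge2$ and $\bar q=q(1+\kappa q)$. The following hold with an absolute constant $C$.*

(i) *$[\langle a,L\rangle]_q\le C\bar q^{1/2}\|a\|$ for $a\in H$.*

(ii) *$[\langle L,AL\rangle-E\langle L,AL\rangle]_q\le C\bar q\|A\|_{HS}$ for every operator $A$ on $H$.*

(iii) *If $f(y)=F(y,y,y)$ for a trilinear form $F$ on $H$, then*
$$|Ef(L)|\le\sqrt{\kappa p}\,\|F\|_{HS},\qquad[f(L)-Ef(L)]_4\le C\big(\|F\|_{HS}+\|E\nabla f(L)\|\big).$$

PROOF. Theorem 2 of Boucheron, Bousquet, Lugosi and Massart (2005), together with Jensen's inequality, gives
$$[f(L)-Ef(L)]_q\le C\sqrt q\,\Big[\Big(\sum_j(f(L+D_j)-f(L))^2\Big)^{1/2}\Big]_q .$$
Let $W=\|\sum D_j\otimes D_j\|_{op}$. The summands are independent and positive semidefinite, with norm at most $4\kappa$, and their expectations sum to at most $2\,\mathrm{Id}$. The matrix Chernoff inequality [Tropp (2012), Theorem 1.1] therefore gives $P(W\ge t)\le p(2e/t)^{t/(4\kappa)}$ for $t\ge2e$. Since $p\le e^{3/\kappa}$, this is at most $e^{-(t-12)/(4\kappa)}$ for $t\ge15$. Hence $[W]_q\le C(1+\kappa q)$.

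Let $f$ be a polynomial of degree at most 3. As $\|D_j\|\le2$, Taylor's formula bounds the sum of squares above by $CW\sum_{l=1}^3\|\nabla^lf(L)\|_{HS}^2$. By Hölder's inequality,
$$[f(L)-Ef(L)]_q\le C\bar q^{1/2}\sum_{l=1}^3\big[\|\nabla^lf(L)\|_{HS}\big]_{2q}.\tag{4.3}$$
This gives (i).

For a random vector $Y$ with orthonormal coordinates $Y_\alpha$, Minkowski's inequality gives $[\|Y\|]_q^2\le\sum[Y_\alpha]_q^2$. So (i) yields $[\|AL\|]_{2q}\le C\bar q^{1/2}\|A\|_{HS}$, and (4.3) then gives (ii). In the same way, (i) and (ii) bound $[\|\nabla^2f(L)\|_{HS}]_8$ and $[\|\nabla f(L)-E\nabla f(L)\|]_8$ by $C\|F\|_{HS}$. This gives the second part of (iii). Finally, $Ef(L)=\sum EF(X_j,X_j,X_j)$, so by (4.2)
$$|Ef(L)|^2\le\sum E\|F(X_j,\cdot,\cdot)\|_{HS}^2\ \sum E\|X_j\|^4\le\kappa p\,\|F\|_{HS}^2.\qquad\square$$

**LEMMA 2.** *Assume* (C). *Let $Y=Y^0+y$, where $y\in H$ is nonrandom with $\|y\|=O(1)$, and $Y^0$ is a random vector in $H$ with*
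$$[\langle a,Y^0\rangle]_4\le C(\|M_ba\|+\kappa\|a\|),\qquad a\in H.\tag{4.4}$$
*Then $E\langle a,Y^0\rangle^2\to0$ uniformly for $\|a\|\le1$, and $E\|Y^0\|^2\le C\kappa^2p$. Moreover, $\|Y\|_\infty$, $\|Y\|_4$ and $\|LY\|$ are $o_p(1)$.*

PROOF. The first claim follows from $\|M_b\|_{op}\le\|b\|_\infty$. Next, $[Y_i^0]_4\le Ct_i$, where $t_i=\|M_b\xi^i\|+\kappa k_i^{1/2}$. We have $t_i^2\le C\kappa$, and by (4.1) and (2.2),
$$\sum m_it_i^2\le2\|M_b\|_{HS}^2+2\kappa^2p\le4\kappa^2p.$$
Since $[L_i]_4^2\le C\kappa$, it follows that $E\|Y^0\|^2\le C\kappa^2p$ and $E\|Y^0\|_4^4+E\|LY^0\|^2\le C\kappa^3p$. For the nonrandom part, $\|y\|_4^4\le\kappa\|y\|^4$ and $E\|Ly\|^2\le\kappa\|y\|^2$. Finally, $\|Y\|_\infty\le\sqrt\kappa\|Y\|=o_p(1)$. □

**LEMMA 3.** *Let $v\in H$ and $g=\pi(e^v-1)-L$. Suppose that $\|g\|<1/4$, and that $M_{\exp(v+\rho)}\ge\frac12\mathrm{Id}$ for all $\rho\in H$ with $\|\rho\|\le1$. Then the mle exists and $\|\hat u-u-v\|\le2\|g\|$.*

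PROOF. The strictly convex function $\Phi(y)=\sum m_i(e^{y_i}-1-y_i)-\langle L,y\rangle$ on $H$ has gradient $\pi(e^y-1)-L$ and Hessian $M_{\exp y}$. On the unit sphere about $v$ it is at least $\Phi(v)-\|g\|+1/4>\Phi(v)$. Its minimum is therefore attained inside the sphere, and strong convexity gives the bound. □

PROOF OF PROPOSITION 1. *Step 1: moments.* For $a\in H$, the variable $-2\langle a,R\rangle$ is the centered version of $\langle L,M_aL\rangle$. Lemma 1 and (4.1) give
$$[\langle a,R\rangle]_q\le C\bar q\sqrt\kappa\|a\|,\qquad[R_i]_q\le C\bar q\sqrt{\kappa k_i},\qquad[L_i]_q\le C\sqrt{\bar qk_i}.\tag{4.5}$$
For fixed $q$, (2.1) then gives $E\|L\|_q^q\le C\kappa^{q/2-1}p$ and $E\|R\|_q^q\le C\kappa^{q-1}p$. Also $E\|L^2b\|^2\le C\kappa^2\|b\|^2$. Hence
$$\|L^2\|+\|R\|=O_p(\sqrt{\kappa p}),\qquad\|L\|_8+\|R\|_4+\|L^2b\|=o_p(1).\tag{4.6}$$

Since $b+R=-\frac12\pi(L^2)$, we have $\langle a,U+\frac12\pi(b^2)\rangle=f(L)$, where
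$$f(y)=\tfrac12\langle a,y\,\pi(y^2)\rangle-\tfrac16\langle a,y^3\rangle .$$
The two trilinear forms here are $\sum m_ia_i\,\xi^i\otimes M_{\xi^i}$ and $\sum m_ia_i\,\xi^i\otimes\xi^i\otimes\xi^i$. By (4.1), each has Hilbert–Schmidt norm at most $\kappa\|a\|$. For $y\in H$,
$$\langle E\nabla f(L),y\rangle=-\langle M_ba,y\rangle+E\langle M_aL,M_yL\rangle-\tfrac12\langle sa,y\rangle .$$
The middle term is at most $\|M_a\|_{HS}\|M_y\|_{HS}\le\kappa\|a\|\|y\|$ in modulus. By Lemma 1(iii), $U-EU$ satisfies (4.4), and
$$\|EU+\tfrac12\pi(b^2)\|\le\sqrt{\kappa^3p}.\tag{4.7}$$
Thus Lemma 2 applies to $U$.

*Step 2: exceptional cells.* Let $B=\{i:|L_i|\vee|R_i|>1/10\}$ and $\omega=\sum_{i\in B}m_ik_i$. Apply Markov's inequality and (4.5) with $q=\epsilon/\kappa$, where $\epsilon$ is a small absolute constant. This gives $P(i\in B)\le2e^{-\epsilon/\kappa}$, so $E\omega\le2pe^{-\epsilon/\kappa}$.

Call a random vector $y\in H$ *moderate* if $\|y\|=O_p(\sqrt p)$. The vectors $L,b,R,U,V$ are moderate. For moderate $y$, (2.1) gives $\|1_By\|^2\le\omega\|y\|^2$ and
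$$\|y\|_\infty=O_p(\sqrt{\kappa p})=o_p(1/\kappa).$$
Let $\Pi$ be a fixed polynomial without constant term in finitely many vectors $y$ and $e^y-1$, each $y$ being moderate. Then $|\Pi|\le\exp(o_p(1/\kappa))\sum_y|y|$, and the same is true of $\Pi^2$. As $p\le\kappa^{-3}$ eventually, the factor $e^{-\epsilon/\kappa}$ dominates, and
$$\|1_B\Pi\|+\|1_B\Pi\|_4=o_p(1).\tag{4.8}$$

*Step 3: the likelihood equation at $V$.* By the definition of $V$, the vector $g=\pi(e^V-1)-L$ is the projection of
$$\Pi=e^V-1-V-\tfrac12L^2-L(b+R)-\tfrac16L^3-\tfrac12b^2 .$$
With probability tending to 1, each of $\|b\|_\infty$, $\|U\|_\infty$ and $\sqrt\kappa$ is at most $1/10$. Put $S=R+U$, so that $\|S\|_4=o_p(1)$. Outside $B$, Taylor's formula gives
$$\Pi=LU+bS+\tfrac12S^2+\tfrac16(V^3-L^3)+O(V^4),$$
and therefore
$$|\Pi|\le C\big(|LU|+|bS|+S^2+L^2|b|+L^4+|b|^3\big).$$
Each term has norm $o_p(1)$. This follows from (4.6), Lemma 2, and the bounds $\|bS\|\le\|b\|_4\|S\|_4$ and $\|b^3\|\le\|b\|_\infty\|b\|_4^2$. Together with (4.8), this shows that $\|g\|=o_p(1)$.

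If $\rho\in H$ and $\|\rho\|\le1$, then $|V+\rho|\le1/2$ outside $B$. Since $M_{1_B}$ is positive semidefinite with trace $\omega$,
$$M_{\exp(V+\rho)}\ge e^{-1/2}(1-\omega)\,\mathrm{Id}.$$
Lemma 3 now proves the first assertion. For the second, write
$$V-L-\gamma=R+(U-EU)+\big(EU+\tfrac12\pi(b^2)\big),$$
and apply (4.5), Lemma 2 and (4.7) to the three terms. □

PROOF OF PROPOSITION 2. Let $v=\tilde u-u=V+\rho$, where $\|\rho\|=o_p(1)$. By (2.1), $\|\rho\|_4$ and $\|\rho\|_\infty$ are also $o_p(1)$. Put $w=e^v-1$ and $r=w-L-b$. With probability tending to 1, outside $B$ we have $|w|\le1$ and
$$|r|\le C(L^2+b^2+|S|+|\rho|).$$
So (4.6), (4.8) and Lemma 2 give $\|r\|_4=o_p(1)$ and $\|r\|=O_p(1+\sqrt{\kappa p})$. Consequently,
$$\|w-L\|_4=O_p(1),\qquad\kappa\|w-L\|+\kappa\|w\|_4^2+\|br\|=o_p(1).\tag{4.9}$$
In particular, for any random vector $y$,
$$\|Ly\|+\|y\|_4=o_p(1)\quad\text{implies}\quad\|wy\|=o_p(1).\tag{4.10}$$

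Let $J=\mathrm{Id}+M_w$. For $a\in H$ with $\|a\|=1$, Hölder's inequality and $\|a\|_\infty\le\sqrt\kappa$ give
$$\|wa\|\le\|L\|_8\|a\|_{8/3}+\|w-L\|_4\|a\|_4\le\kappa^{1/8}\|L\|_8+\kappa^{1/4}\|w-L\|_4 .$$
Hence $\|J-\mathrm{Id}\|_{op}=o_p(1)$, and we may assume $J\ge\frac12\mathrm{Id}$.

The inner product at $\tilde u$ equals $\langle\cdot,J\cdot\rangle$ on $H$. The totals $N_\nu$ are the same at $u$ and at $\tilde u$. It follows that
$$\tilde\pi y=J^{-1}\pi((1+w)y),\qquad\tilde k_i=\langle\xi^i,J^{-1}\xi^i\rangle,\qquad\tilde s-s=\tilde k-k,$$
and that $\tilde\sigma_c^2-\sigma_c^2=\langle a,(J^{-1}-\mathrm{Id})a\rangle$. This proves (i).

The kernel $(\xi_j^i)^2$ of $K$ is symmetric and nonnegative, and $K1=k$. Therefore $\|Ky\|_q\le\kappa\|y\|_q$ for all $q\ge1$. Thus $\Gamma$ is self-adjoint on $H$ and $\|\Gamma a\|\le\|M_ba\|+\kappa\|a\|$. By Lemma 1(i), $\Gamma L$ satisfies (4.4). So Lemma 2 applies to $Y=\Gamma L-\pi(b^2)$, and (iv) follows.

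From $J^{-1}=\mathrm{Id}-M_w+M_wJ^{-1}M_w$ we obtain
$$\tilde k-k=-Kw+\zeta,\qquad0\le\zeta_i\le2\|w\xi^i\|^2=2(K(w^2))_i.$$
Both $\|\zeta\|$ and $\|w\,Kw\|$ are at most $2\kappa\|w\|_4^2=o_p(1)$. Since $|\tilde k-k|\le\kappa$, and $|w|\le1$ outside $B$,
$$\|w(\tilde k-k)\|\le\|w\,Kw\|+\|\zeta\|+\kappa\|1_Bw\|=o_p(1).$$
Now use the exact identity
$$J(\tilde b-b)=-\pi\big[\tfrac12(1+w)(\tilde k-k)+\tfrac12sw+bw\big].$$
Up to errors of norm $o_p(1)$, the right side equals $\Gamma w$. By (4.9) it therefore equals $\Gamma L-\pi(b^2)=Y$ up to such errors. By (4.10), $\|JY-Y\|=o_p(1)$. Hence
$$\|\tilde b-b-Y\|=o_p(1).\tag{4.11}$$
It follows that $\tilde b$ is moderate and that $\|\tilde b-b\|_\infty+\|\tilde b-b\|_4=o_p(1)$. Since $\tilde m\le2m$ outside $B$, (4.8) gives (ii).

It remains to compare the quadratic terms of $\gamma$ and $\tilde\gamma$. With $y=b^2-\pi(b^2)$,
$$J\big(\tilde\pi(\tilde b^2)-\pi(b^2)\big)=\pi\big[(1+w)(\tilde b^2-b^2)+wy\big].$$
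The first term in brackets has norm $o_p(1)$, by (4.8) and the bound $\|\tilde b^2-b^2\|\le\|\tilde b-b\|_4\|\tilde b+b\|_4$. The vector $y$ is nonrandom, with $\|y\|=O(1)$ and $\|y\|_\infty\to0$, so (4.10) applies to the second term. Together with (4.11), this proves (iii). □

## 5. Proofs—consistency

PROOF OF PROPOSITION 3. Let $m_i^E$ be the total of $m$ over the cells that agree with $i$ on $E$. In a decomposable model,
$$k_i=\sum_{t=1}^T1/m_i^{E_t}-\sum_{t=2}^T1/m_i^{F_t}$$
[Sauermann (1989), Lemma 6(iv), which holds for any $T$]. Thus $k\in H$. Since $k-s\in Z\subset H$, we get $s\in H$ and $b=-s/2$.

Now let the model be hierarchical with $\max m_i/\min m_i\le\Lambda$. We have $k_i=\sup_{v\in H}v_i^2/\|v\|^2$. If all $m_i$ equal 1, this is $p/|I|$ by symmetry. In general, therefore, $\kappa\le p/(|I|\min m_i)\le\Lambda p/N$.

It remains to bound $f=\pi y$ in the maximum norm when $\|y\|_\infty\le1$. Merging factors that belong to exactly the same generators, we may assume that there are at most $2^T$ factors. Write $f=\sum f_E$ for the unweighted analysis of variance decomposition, where $E$ runs over the subsets of generators. For a set $A$ of factors, an *$A$-slice* is obtained by fixing their levels. Let $|x|_{(A)}$ be the largest unweighted root mean square of $x$ over an $A$-slice. We show by induction on $|A|$ that $|f_E|_{(A)}\le C(T,\Lambda)$ for all $E$.

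If $E\not\supset A$, then $|f_E|_{(A)}=|f_E|_{(A\cap E)}$, which is bounded by induction. Put $g=\sum_{E\supset A}f_E$ and let $\mathcal S$ be an $A$-slice. Then $g1_{\mathcal S}\in H$, so $\langle y-f,g1_{\mathcal S}\rangle=0$. Hence $\|g1_{\mathcal S}\|\le\|(y-(f-g))1_{\mathcal S}\|$, which gives
$$|g|_{(A)}\le\Lambda^{1/2}\big(1+|f-g|_{(A)}\big)\le C(T,\Lambda).$$
The $f_E$ with $E\supset A$ are mutually orthogonal on $\mathcal S$ under uniform weights, so each satisfies the same bound. Taking $A$ to be the set of all factors bounds $\|f\|_\infty$. □

The next lemma is essentially due to Bonis (2020). We give a short version of his argument for sums satisfying (4.2). Here $d_2$ is the Mallows (Wasserstein) distance of order 2 with respect to $\|\cdot\|$.

**LEMMA 4.** *If $\kappa\le1$ and $G$ is standard normal on the orthogonal complement of $Z$ in $H$, then $d_2(L,G)\le C\sqrt{\kappa p}$.*

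PROOF. We work in that complement, with $G$ independent of everything else. Let $Y_\theta=L\cos\theta+G\sin\theta$ and $\theta_0=\sqrt\kappa$. Then $d_2(L,Y_{\theta_0})\le\sqrt{\kappa p}$.

The laws of $Y_\theta$ solve the continuity equation with velocity field $E(\dot Y_\theta\mid Y_\theta)$. The $d_2$-length of such a curve is at most the integral of the $L^2$ norm of its velocity [Ambrosio, Gigli and Savaré (2008), Theorem 8.3.1]. With $\sigma=\tan\theta$, this gives
$$d_2(Y_{\theta_0},G)\le\int_{\theta_0}^{\pi/2}\sin\theta\,\big[\|E(L-G/\sigma\mid Y_\theta)\|\big]_2\,d\theta .$$

Let $\ell_j=\exp(\langle G,D_j\rangle/\sigma-\|D_j\|^2/(2\sigma^2))$. Exchange $X_j$ with $X_j'$, and then shift $G$. For bounded $f$ this gives
$$E\,D_jf(L+\sigma G)=-E\,D_jf(L+D_j+\sigma G)=-E\,D_j\ell_jf(L+\sigma G).$$
Thus $E(D_j(1+\ell_j)\mid Y_\theta)=0$. Write $\ell_j=1+\langle G,D_j\rangle/\sigma+\ell_j'$. Since $E(\sum D_j\mid L,G)=-L$, summation over $j$ yields
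$$2E(L-G/\sigma\mid Y_\theta)=E\Big(\Big(\sum D_j\otimes D_j-2\,\mathrm{Id}\Big)G/\sigma+\sum D_j\ell_j'\ \Big|\ Y_\theta\Big).$$

The first vector on the right has second moment at most $\sum E\|D_j\|^4/\sigma^2\le C\kappa p/\sigma^2$. The second has second moment
$$\sigma^2\sum_{j,l}E\,z_{jl}(e^{z_{jl}}-1-z_{jl}),\qquad z_{jl}=\langle D_j,D_l\rangle/\sigma^2\in[-4,4].$$
The diagonal terms contribute at most $C\kappa p/\sigma^2$. For $j\ne l$ the variable $z_{jl}$ is symmetric, so the expectation is at most $CEz_{jl}^4\le C\kappa^2E\langle D_j,D_l\rangle^2/\sigma^8$. These terms contribute at most $C\kappa^2p/\sigma^6$ in total.

The integrand is thus at most $C(\sqrt{\kappa p}+\kappa\sqrt p/\theta^2)$. Integration from $\theta_0$ finishes the proof. □

PROOF OF PROPOSITION 4. Now $\|L\|_\infty\le\sqrt\kappa\|L\|=o_p(1)$. Lemma 3 with $v=L$, together with (4.5), gives
$$\|\hat u-u-L\|=O_p(\|L^2\|)=O_p(\sqrt{\kappa p}).$$
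So $w=e^{\tilde u-u}-1$ satisfies $\|w\|_\infty=o_p(1)$ and $\|w\|=O_p(\sqrt p)$. The norms at $u$ and at $\tilde u$ are therefore asymptotically equal, and $\tilde\kappa/\kappa\to1$. Hence $\hat u^*-\tilde u$ is also within $O_p(\sqrt{\kappa p})$ of its linear term $L^*$.

Let $G$ be standard normal on $H$, and let $J=\mathrm{Id}+M_w$. By Lemma 4, $L$ and $L^*$ are within $d_2$-distance $O_p(\sqrt{\kappa p})$ of $(\mathrm{Id}-\pi_Z)G$ and $(\mathrm{Id}-\tilde\pi_Z)J^{-1/2}G$, respectively. Since $m$ and $\tilde m$ have the same totals $N_\nu$, we have $\tilde\pi_Z=\pi_ZJ$ on $H$. The two operators applied to $G$ thus differ by
$$(\mathrm{Id}-J^{-1/2})+\pi_Z(J^{1/2}-\mathrm{Id}).$$
With probability tending to 1, this has Hilbert–Schmidt norm at most $C\|M_w\|_{HS}\le C\sqrt\kappa\|w\|=O_p(\sqrt{\kappa p})$. Gluing the couplings proves the proposition. □

PROOF OF THEOREM 3. By (4.2), the summands of $(c,L)$ are bounded by $\sqrt\kappa$. Lindeberg's theorem and Proposition 1 then give the convergence in (3.1) along every sequence of normed contrasts. This is (3.1).

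Since (3.1) holds along every sequence satisfying (C), it holds uniformly over parameter sets on which (C) holds uniformly. By Proposition 2(i) and (ii), $\tilde u$ belongs to such sets with probability tending to 1. Also, contrasts normed at $u$ are asymptotically normed at $\tilde u$, uniformly, because $\|J-\mathrm{Id}\|_{op}=o_p(1)$. Proposition 2(i) and (iii) now give
$$\sup_c\delta_1\big((c,\hat u^*-\tilde u),\,N((c,\gamma-\pi(b^2)+\Gamma L),\sigma_c^2)\big)=o_p(1).\tag{5.1}$$

Two normal laws with a common variance at most 1 approach each other in $\delta_1$ exactly when the difference of their means tends to zero. The remaining assertions therefore follow from (3.1), (5.1) and Proposition 2(iv), since $\sup_c|(c,y)|=\|y\|$ for $y\in H$. □

PROOF OF THEOREM 1. Note that $\|\pi(b^2)\|\le\|b\|_4^2$.

In (a), $\kappa^2p\to0$, and (2.2) gives (C) with $\|b\|_4\to0$. In (b), Proposition 3 gives $\|b\|_\infty\le C\kappa$ and $\|b\|_4^4\le\|b\|_\infty^2\|b\|^2\le C\kappa^3p$. Theorem 3 applies in both cases.

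Part (c) follows from Proposition 4 and the inequality $\sum m_i^{1/2}|y_i|\le|I|^{1/2}\|y\|$. □

## 6. Proofs—counterexamples

Sampling is Poisson throughout this section.

For $r\ge5$ let $\mathcal N_r$ be the following space of vectors on $3r^2+1$ cells. There are $r^2$ triples of cells, with entries
$$(x_{jl},\ y_{jl},\ x_{jl}+y_{jl}+\psi_j),\qquad1\le j,l\le r,$$
and one further cell $*$, with entry $\psi_1+\dots+\psi_r$. The parameters $x_{jl},y_{jl},\psi_j$ are free. The estimate of each $\psi_j$ has a bias of the type found by Neyman and Scott (1948), and the cell $*$ adds these biases up.

We embed this space in hierarchical models by letting some expectations tend to infinity and others to zero. Given $h\in H$, call a cell *frozen*, *active* or *absent* according as $h_i>0$, $h_i=0$ or $h_i<0$. Let $A$ be the set of active cells, and put $|v|_A^2=\sum_{i\in A}v_i^2$. Let $H_0$ consist of the $v\in H$ that vanish on the frozen cells.

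We say that $H$ *carries* $\mathcal N_r$ with constant $C_0$ if, for some $h\in H$, restriction to $A$ maps $H_0$ onto $\mathcal N_r$ and
$$\|v\|_\infty\le C_0|v|_A,\qquad v\in H_0.\tag{6.1}$$
On $\mathcal N_r$ we have $|v|_A^2\ge\frac r3\sum\psi_j^2\ge\frac13(\sum|\psi_j|)^2$. For (6.1) it is therefore enough that $\|v\|_\infty\le C(\max|x_{jl}|+\max|y_{jl}|+\sum|\psi_j|)$.

**LEMMA 5.** *Let $H$ carry $\mathcal N_r$, and let $u=\theta h$ with $\theta\to\infty$. Then*
$$\limsup\kappa\le C_0^2,\qquad\liminf\|\pi(b^2)\|\ge2^{-1/2}\Big(\frac r{12}-\frac13\Big)^2 .$$

PROOF. By (6.1), the form $\sum_{h_i\ge0}v_i^2$ is positive definite on $H$. For $\theta\ge0$ it is at most $\|v\|^2$. Hence $\xi^i$ and $k_i=\xi^i_i$ remain bounded. Since $k_i=\|\xi^i\|^2$, every limit point of $\xi^i$ vanishes on the frozen cells.

Now let $\theta\to\infty$ in the identity $\langle\xi^i,v\rangle=v_i$, for $v\in H_0$. It follows that $\xi^i\to\bar\xi^i$, where $\bar\xi^i\in H_0$ represents $v\mapsto v_i$ in the unweighted inner product on $A$. Thus $k_i\to\bar k_i=|\bar\xi^i|_A^2\le C_0^2$.

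Consider $b=-\frac12\sum m_ik_i\xi^i$. On frozen cells $m_ik_i\le1$ and $\xi^i\to0$. On absent cells $m_i\to0$. Hence
$$b\to\bar b=-\tfrac12\sum_{i\in A}\bar k_i\bar\xi^i.$$

The vector $\bar\xi^*$ equals $(-1,-1,1)/(4r)$ on each triple and $3/4$ at $*$. Indeed, this vector lies in $\mathcal N_r$ and has inner product $v_*$ with each $v\in\mathcal N_r$. Every vector orthogonal to $\mathcal N_r$ is proportional to $(-1,-1,1)$ on each triple. So the three cells of a triple have a common value $\bar k_{jl}\ge2/3$. Using $\bar\xi^i_*=\bar\xi^*_i$, we get
$$\bar b_*=\frac1{8r}\sum_{j,l}\bar k_{jl}-\frac9{32}\ge\frac r{12}-\frac13 .$$

Finally, take $v\in H_0$ with all $x_{jl}=y_{jl}=0$ and all $\psi_j=1$. It is nonnegative on $A$, with $v_*=r$ and $\|v\|^2\to2r^2$. Therefore
$$\liminf\|\pi(b^2)\|\ge\lim\langle v,b^2\rangle/\|v\|\ge\bar b_*^2/\sqrt2.\qquad\square$$

The next lemma is in the spirit of the universality theorem of De Loera and Onn (2006) for three-way tables. Here $\kappa$ and $p$ have to be controlled as well.

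**LEMMA 6.** *Let $\mathfrak A$ be nondecomposable. For every $r\ge5$, the level sets can be chosen so that $H(\mathfrak A)$ carries $\mathcal N_r$ and has dimension at most $Cr^2$. The constants $C$ and $C_0$ do not depend on $r$.*

PROOF. Join two factors if they occur in a common generator. A class is decomposable if and only if this graph is chordal and each of its complete sets lies in a generator [Beeri, Fagin, Maier and Yannakakis (1983)]. So $\mathfrak A$ has a minimal complete set lying in no generator, or a chordless cycle of length at least 4. Give one level to every factor outside this set or cycle. What remains is either the model of no $d$-factor interaction in a $d$-way table, $d\ge3$, or a cycle of two-factor interactions of length $d\ge4$. We treat four cases.

*Case 1: no three-factor interaction.* Rows $i$ and columns $j$ range over $0,\dots,r$, and there are $2r+1$ layers $l$. Thus $p=O(r^2)$. Each $v\in H$ has the form
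$$v_{ijl}=\phi_{ij}+\alpha_{il}+\beta_{jl},\qquad\phi_{i0}=\phi_{0j}=0.$$
Put $h_{ijl}=\eta_{ij}+f_{il}+g_{jl}$, where

- $\eta_{00}=4$;
- $\eta_{0j}=\eta_{j0}=\eta_{jj}=0$ for $j\ge1$;
- $\eta_{j,j+1}=-1$ for $1\le j<r$;
- $\eta_{ij}=-7$ otherwise.

The layers are of three kinds. We drop the index $l$ within a layer.

First come $r$ *auxiliary* layers, one for each $t\in\{1,\dots,r\}$. In layer $t$ let $f_0=g_0=10$, $f_t=8$ and $g_t=-9$, and let all other $f_i=-1$ and $g_j=0$. The frozen cells are row 0, column 0 and the cells $(t,j)$ with $j\ne t$. All other cells are absent. The constraints defining $H_0$ say that $v=\phi$ in this layer and that $\phi_{tj}=0$ for $j\ne t$. Together these layers force $\phi$ to be diagonal, with free entries $\psi_j=\phi_{jj}$, $j\ge1$.

Next come $r$ layers with $f=g=0$. The cell $(0,0)$ is frozen, the cells $(0,j),(j,0),(j,j)$ with $j\ge1$ are active, and the rest are absent. In such a layer $v_{ij}=v_{i0}+v_{0j}+\phi_{ij}$, with $v_{i0}$ and $v_{0j}$ free. These layers supply the $r^2$ triples.

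In the last layer let $f_0=g_0=-2$ and $f_r=g_1=3$, and let all other $f_i$ and $g_j$ equal 1. The cell $(0,0)$ is active. The frozen cells are
$$(0,1),\ (1,1),\ (1,2),\ (2,2),\ \dots,\ (r,r),\ (r,0),$$
and the rest are absent. The frozen cells form a path through all rows and columns. Normalizing $\alpha_0=0$ and writing $\Psi_j=\psi_1+\dots+\psi_j$, the constraints give $\alpha_j=-\Psi_j$ for all $j$, $\beta_{j+1}=\Psi_j$ for $j<r$, and $\beta_0=\Psi_r$. Thus $v_{00}=\Psi_r$, and this is the cell $*$. The formulas just found also verify (6.1).

*Case 2: cycles.* Replace the row factor of Case 1 by $q=d-2$ copies $i_1,\dots,i_q$. The cycle is $l,i_1,\dots,i_q,j$, and again $p=O(r^2)$. Fix an auxiliary layer $l_0$. For a large number $M$ put
$$h'=f_{i_1l}+\eta_{i_qj}+g_{jl}-M\,\#\{t:i_t\ne i_{t+1}\}+M^2\,1\{(j,l)=(0,l_0)\}.$$
All cells with $(j,l)=(0,l_0)$ are frozen. The diagonal cells, where $i_1=\dots=i_q$, keep their status from Case 1. All others are absent.

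Let $H_0'$ be the resulting space and let $v'\in H_0'$. Its restriction $v$ to the diagonal lies in $H_0$. The difference $v'(\cdot,j,l)-v'(\cdot,0,l)$ depends on $(i_1,\dots,i_q)$ only through $i_q$. Likewise $v'(\cdot,0,l)=v'(\cdot,0,l)-v'(\cdot,0,l_0)$ depends on them only through $i_1$. Hence
$$v'(i_1,\dots,i_q,j,l)=v(i_q,j,l)-v(i_q,0,l)+v(i_1,0,l).$$
Conversely, for every $v\in H_0$ this formula defines an element of $H_0'$ that extends $v$. So the cycle model carries $\mathcal N_r$ with constant $3C_0$.

*Case 3: no four-factor interaction.* Take a $2\times3$ table $(v_{ii'})$, with $i\in\{0,1\}$ and $i'\in\{0,1,2\}$, in each stratum $(j,l)$, where $0\le j\le r$ and $0\le l\le2r$. Then $|I|=O(r^2)$. A vector lies in $H$ exactly when both
$$\psi_{jl}=v_{00}-v_{10}-v_{01}+v_{11}\quad\text{and}\quad\chi_{jl}=v_{00}-v_{10}-v_{02}+v_{12}$$
are additive functions of $(j,l)$. In particular, $h_{ii'}=t_{i'}+i(i'+\rho)$ defines an element of $H$, however $t$ and $\rho$ are chosen in each stratum.

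In the $r^2$ strata with $j\ge1$ and $l>r$, take $\rho=0$ and $t=(0,0,-1)$. Then $v_{11}$ and $v_{12}$ are frozen and $v_{02}$ is absent. The other three cells are active, and
$$v_{00}=v_{10}+v_{01}+\psi_{jl},\qquad v_{02}=v_{01}+\psi_{jl}-\chi_{jl}.$$

In the remaining strata take $\rho=2$ and $t_{i'}\in\{-1,0,1\}$. This freezes row 1 and lets us choose the status of each cell of row 0. We choose as follows.

- In the strata $(j,j)$, $1\le j\le r$, freeze $v_{01}$ and $v_{02}$. Then $v_{00}=\psi_{jj}=\chi_{jj}$.
- In all the other remaining strata freeze $v_{00}$. Then $v_{01}=-\psi_{jl}$ and $v_{02}=-\chi_{jl}$.
- Freeze $v_{01}$ in every stratum $(0,l)$. By additivity $\psi_{jl}=\psi_j$, with $\psi_0=0$.
- Freeze $v_{02}$ in the strata $(j,j+1)$ for $0\le j<r$, in $(r,0)$, and in $(0,l)$ for $l>r$.
- Make $v_{02}$ active in $(0,0)$, and make all unassigned cells absent.

The additive function $\chi$ is now prescribed on a spanning tree of the rows $j$ and columns $l$. Solving along the path as in Case 1 gives $|\chi_{jl}|\le2\sum|\psi_j|$ and $\chi_{00}=-\Psi_r$. The active cell in stratum $(0,0)$ therefore has entry $\Psi_r$. So this model carries $\mathcal N_r$.

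*Case 4: no $d$-factor interaction, $d\ge5$.* We use the construction known as Lawrence lifting. Let $H$ be the model for $d-1$ factors, with its vector $h$, and add a binary factor. The new model is
$$H'=\{v':v'(\cdot,0)-v'(\cdot,1)\in H\}.$$
Put $h'(\cdot,0)=h$ and $h'(\cdot,1)=h+M$, where $M>\|h\|_\infty$. Then $H_0'=H_0\times\{0\}$, the active cells are unchanged, and $|I|$ doubles. Induction from Case 3 completes the proof. □

PROOF OF THEOREM 2. (a) By Lemmas 5 and 6, for each $r\ge5$ there is a model $H(\mathfrak A)$ with $2r^2\le p\le Cr^2$ and a parameter $u$ for which
$$\frac{\|\pi(b^2)\|}{\kappa^{3/2}p}\ge\epsilon .$$
Here $\epsilon>0$ does not depend on $r$.

Multiplying $m$ by a constant $\mu$ keeps $u$ in the model. It divides $\kappa$ by $\mu$ and $\|\pi(b^2)\|$ by $\mu^{3/2}$, so the ratio is unchanged. Choose $\mu$ so that $\kappa p^{2/3}=\tau$, and let $r\to\infty$. Then (C) holds by (2.2), whereas $\|\pi(b^2)\|\ge\epsilon\tau^{3/2}$. Theorem 3 gives the assertion.

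(b) Let $H=\mathbf R^I$ and $m_i=\mu$, where $\mu\to\infty$ through the integers. Then $\kappa=1/\mu$ and $\hat u_i=\log n_i$. In each case below $p$ grows like a power of $\mu$. Hence $n_i/\mu\to1$ and $n_i^*/\mu\to1$ in probability, uniformly in $i$.

*First let $p/\mu^3\to\tau^3$.* Take $c_i=\sqrt{\mu/p}$. Taylor's formula and the Poisson moments show that $\log((n_i\vee1)/\mu)$ has variance $(1+o(1))/\mu$, fourth moment $O(\mu^{-2})$ and mean
$$g(\mu)=-\frac1{2\mu}-\frac5{12\mu^2}+O(\mu^{-5/2}).$$
By Lyapunov's theorem, the true and bootstrap distributions are asymptotically normal with variance 1. Their centers are $\sqrt{\mu p}\,g(\mu)$ and $\sqrt{\mu/p}\sum g(n_i)$.

With $x_i=n_i/\mu-1$, we have $\mu/n_i=1-x_i+x_i^2+O(|x_i|^3)$. The averages of $x_i$, $x_i^2$ and $|x_i|^3$ are $O_p(\mu^{-2})$, $(1+o_p(1))/\mu$ and $O_p(\mu^{-3/2})$, respectively. Therefore
$$p^{-1}\sum g(n_i)=g(\mu)-\frac1{2\mu^2}+o_p(\mu^{-2}).$$
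The difference of the centers tends to $-\tau^{3/2}/2$, so consistency fails.

*Next let $p/\mu^2\to\tau^2$.* Condition (C) holds, $\|\pi(b^2)\|\to0$, and $\Gamma L=L/(2\mu)$. Hence $\|\Gamma L\|\to\tau/2$ in probability. By (3.1) and (5.1), $\sup_c\Delta(c)$ does not tend to zero.

*Finally let $p^2/\mu\to\tau$.* With probability tending to 1, the vector $D(u)^{1/2}(\hat u-u)$ lies in $\mathcal S^I$, where $\mathcal S=\{\sqrt\mu\log(j/\mu):j=1,2,\dots\}$. The coordinates of its bootstrap version are $\sqrt\mu\log(y_i/\mu)$, where
$$y_i=\mu+(n_i^*-n_i)-(n_i^*-n_i)(n_i-\mu)/n_i .$$
The last term converges in distribution to a product of two independent standard normal variables. The distances from the $y_i$ to the integers are unconditionally independent, identically distributed and bounded. Their average therefore tends in probability to some $\epsilon>0$.

It follows that the bootstrap vector has $\ell^1$ distance at least $(\epsilon+o_p(1))\,p/(2\sqrt\mu)$ from $\mathcal S^I$. This bound tends to $\epsilon\sqrt\tau/2$, so the Prohorov distance does not tend to zero. □

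## 7. Discussion

Theorem 3 identifies the source of failure. The bootstrap evaluates the bias at a parameter that is itself displaced by $b$, and this shifts its distribution by $-\pi(b^2)$. In a decomposable model no cell has a first order bias larger than $\kappa/2$, so the shift has norm at most $\kappa^{3/2}p^{1/2}$. In every other generating class, many small biases can accumulate in one cell. The shift can then be of order $\kappa^{3/2}p$.

Suppose that $\sigma_c$ stays away from zero, as it does under Poisson sampling. Then, under the conditions of Theorem 1(a) or (b), (3.1) and (5.1) also give consistency in Kolmogorov distance. Confidence intervals based on the bootstrap quantiles of $(c,\hat u^*-\tilde u)$ then have asymptotically correct level, even if the standardized bias diverges.

The sharpness in Theorem 2 refers to conditions stated in terms of $\kappa$, $p$ and $|I|$, and it has been proved for Poisson sampling only. The tables in part (a) have very unequal cell expectations. Theorem 1(b) shows that some imbalance is unavoidable there: with a fixed generating class and bounded ratios of expectations, $p=o(N^{3/4})$ is enough. For a particular unbalanced sequence satisfying (C), the norm $\|\pi(b^2)\|$ decides the matter. We make no claim about sequences outside (C), apart from the first example in Theorem 2(b).
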